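\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\let\eps=\varepsilon
\DeclareMathOperator{\Dim}{Dim}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\CH}{\overline{\mathbf{H}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Laws of conditional finite-state dimension:\\ the entropy-rate region of four or more processes\\ is not closed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional finite-state dimension measures the information that a sequence carries for a finite-memory observer with an oracle. Does it obey the laws of Shannon entropy, or those of Kolmogorov complexity? We show that its laws differ from both.

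Consider $n$ sequences such that every subtuple has equal dimension and strong dimension. The possible lists of these dimensions are the lists of entropy rates of $n$ jointly stationary finite-alphabet processes. This region contains the convex cone generated by the entropy profiles of random variables. It is contained in the closure of that cone, which describes Kolmogorov complexity. We prove that both inclusions are strict exactly when $n\ge 4$; in particular, the region is then not closed.

We also determine the conditional independence structures of four arbitrary sequences: they are those of four finitely-valued random variables. For five sequences this is false. The main tool is a theorem that transfers a class of conditional information inequalities (those with a single conditioning variable) from random variables to dimensions. Finally, the exact finite-state analogue of Muchnik's theorem on conditional codes fails, and the matroids defined by conditional normality lie strictly between the entropic and the almost entropic ones.
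\end{abstract}

\section{Introduction}

\subsection{Three ways to measure information}

We can measure information in a random variable (Shannon entropy), in a string (Kolmogorov complexity), or in an infinite sequence watched by an observer with finite memory (finite-state dimension~\cite{dllm}). The third measure was extended to several sequences only recently. Case and Lutz~\cite{cl} defined finite-state mutual dimension. Nandakumar, Pulari and S~\cite{nps} defined the conditional dimension $\dim(\alpha\cnd\beta)$; a bit sequence $\alpha$ is \emph{normal relative to} $\beta$ if this dimension is~$1$. Shen~\cite{shen} showed that five definitions of conditional dimension agree. Some of them imitate entropy, and others imitate complexity.

So we have a robust notion of conditional information, and may ask which laws it obeys. For $n$ objects, list the amounts of information in all their subtuples, and call this list a \emph{profile}. The linear inequalities valid for profiles are the same for entropy and (with logarithmic precision) for complexity~\cite{hrsv}. It is easy to see that they are also the same for finite-state dimension, provided that dimensions and strong dimensions coincide. Thus linear inequalities do not distinguish the three theories.

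\subsection{Laws with exact assumptions}

Normality, however, is an exact condition: it says that some quantity is \emph{equal} to its maximal value. Laws with exact assumptions are more delicate. Zhang and Yeung~\cite{zy} found an inequality for entropies that holds when two mutual informations vanish. Kaced and Romashchenko~\cite{kr} proved that this law, and another one of their own, fail for limits of entropy profiles and for Kolmogorov complexity. They noted that the meaning of such fragile laws remained unclear.

Which side does finite-state dimension take? A dimension is a limit of normalized entropies, and ``zero'' means only $o(k)$ bits for blocks of length $k$. So one would expect the fragile laws to be lost, as they are for complexity. It turns out that some are lost and some survive. Here are two laws valid for all finitely-valued random variables:
\begin{gather}
I(A:B)=I(A:B\cnd C)=I(A:C\cnd D)=I(C:D\cnd B)=0\ \Rightarrow\ I(A:C)=0, \tag{L}\label{L}\\
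I(A:B\cnd C)=I(A:C\cnd D)=H(C\cnd A,B)=0\ \Rightarrow\ H(C\cnd B,D)=0. \tag{M}\label{M}
\end{gather}
We will see that \eqref{L} holds for finite-state dimension but fails for limits of entropy profiles, while \eqref{M} fails already for finite-state dimension.

In particular, \eqref{L} gives the following property of normality. Let $\alpha$ be normal relative to $\beta$. Assume that the oracle $\beta$ is useless for $\alpha$ once $\gamma$ is given, that $\gamma$ is useless for $\alpha$ once $\delta$ is given, and that $\delta$ is useless for $\gamma$ once $\beta$ is given. Then $\alpha$ is normal relative to $\gamma$. (The word ``useless'' is defined in Section~\ref{subsec:indep}.)

The question can also be put without automata. Every limit of entropy profiles can be approximated by the entropy rates of stationary processes. Can it be attained? Ergodic theory often turns a sequence of better and better block codes into one perfect stationary code; Sinai's factor theorem~\cite{sinai} and the zero-error coding theorems~\cite{god,kieffer} are examples. Our result shows that for four processes this is not always possible.

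\subsection{What follows}

Section~\ref{sec:def} contains the definitions and statements, and Section~\ref{sec:proofs} the proofs. The closest earlier work is~\cite{kr}, which separates the cone generated by entropy profiles from its closure. We borrow from it the use of Slepian--Wolf hashing to break a law in the limit. The independence structures of four random variables were classified by Mat\'u\v{s} and Studen\'y~\cite{ms,matus3,studeny}, and the corresponding list of conditional inequalities was shown to be complete by Boege~\cite{boege}; we use these results. Recent work~\cite{mr} gives quantitative versions of the laws that do survive in the closure. These papers do not deal with dimensions or entropy rates, and our contribution is to locate those between the two cones. The link comes from a classical fact of ergodic theory: additivity of entropy rates implies exact independence over the remote past~\cite{berg,gtw}. We prove the version we need.

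\section{Formal definitions}\label{sec:def}

All alphabets are finite, and logarithms are binary. Unless stated otherwise, random variables take finitely many values.

\subsection{Dimensions and profiles}

Let $\alpha_1,\ldots,\alpha_n$ be infinite sequences. For $S\subset\{1,\ldots,n\}$ let $\alpha_S$ be the sequence whose letters are the tuples of letters of $\alpha_i$, $i\in S$. Put a window of length $k$ at a uniformly random position in $\{1,\ldots,N\}$. Let $H_{k,N}(\alpha_S\cnd\alpha_U)$ be the conditional entropy of what we see in $\alpha_S$, given what we see in $\alpha_U$. Following~\cite{nps,shen}, let
\begin{align*}
\dim(\alpha_S\cnd\alpha_U)&=\lim_k\liminf_N H_{k,N}(\alpha_S\cnd\alpha_U)/k,\\
\Dim(\alpha_S\cnd\alpha_U)&=\lim_k\limsup_N H_{k,N}(\alpha_S\cnd\alpha_U)/k.
\end{align*}
These are the \emph{dimension} and the \emph{strong dimension}. We measure them in bits per position, whatever the alphabet is, and omit an empty condition.

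Call the tuple \emph{regular} if $\dim(\alpha_S)=\Dim(\alpha_S)$ for all $S$. Its \emph{profile} is then the function $S\mapsto\dim(\alpha_S)$, a point of $\mathbb{R}^{2^n-1}$. Let $\FF_n$ be the set of profiles of regular $n$-tuples.

The profile of $n$ random variables is $S\mapsto H(X_S)$. Let $\HH_n$ be the set of finite non-negative linear combinations of these profiles. (We allow combinations because sequences can be slowed down and interleaved.) Its closure $\CH_n$ is the cone of \emph{almost entropic} points. It also describes the Kolmogorov complexity profiles of long strings, up to normalization and sublinear terms~\cite{hrsv}.

For an arbitrary profile $g$ we read $H(S\cnd U)$ as $g(S\cup U)-g(U)$, and $I(S:T\cnd U)$ as $H(S\cnd U)-H(S\cnd T\cup U)$. So \eqref{L} and \eqref{M} make sense for all profiles. A function $g$ with $g(\varnothing)=0$ for which all these quantities are non-negative is a \emph{polymatroid}. All points of $\CH_n$ are polymatroids.

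\subsection{Stationary processes}

A \emph{process} is a two-sided stationary random sequence $X=(X(t))_{t\in\mathbb{Z}}$, not necessarily ergodic. Processes considered together are assumed to be jointly stationary. We write $X[k]$ for $X(1)\ldots X(k)$, and $h(X)=\lim_k H(X[k])/k$ for the entropy rate. The conditional rate $h(X\cnd Z)$ and the information rate $i(X:Y\cnd Z)$ are the usual linear combinations of entropy rates.

The profile of a tuple of processes is $S\mapsto h(X_S)$. We check in Section~\ref{subsec:seq} that \emph{$\FF_n$ is exactly the set of profiles of $n$-tuples of processes}.

\subsection{Useless oracles}\label{subsec:indep}

For an infinite set $\NN$ of lengths, define $\dim_\NN$ in the same way as $\dim$, using only $N\in\NN$. We say that $\alpha_T$ is \emph{useless for $\alpha_S$ given $\alpha_U$} if
\[
\dim_\NN(\alpha_S\cnd\alpha_{T\cup U})=\dim_\NN(\alpha_S\cnd\alpha_U)\quad\text{for every infinite }\NN.
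\]
Regularity is not assumed here. For regular tuples the condition just says that the profile satisfies $I(S:T\cnd U)=0$.

The \emph{independence structure} of a tuple of sequences is the set of triples $(S,T,U)$ of disjoint sets for which this condition holds. For a profile, or a tuple of random variables, it is the set of such triples with $I(S:T\cnd U)=0$.

\subsection{Main results}

\begin{theorem}\label{thm:cones}
We have $\HH_n\subset\FF_n\subset\CH_n$. The three sets coincide for $n\le 3$, and both inclusions are strict for $n\ge4$. In particular, for $n\ge 4$ the set of entropy-rate profiles of $n$ jointly stationary finite-alphabet processes is not closed.
\end{theorem}

\begin{theorem}\label{thm:structures}
The independence structures of $n$-tuples of sequences \textup(regular or not\textup) are the same as those of $n$ random variables if and only if $n\le4$. They are the same as those of the points of $\CH_n$ if and only if $n\le 3$.
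\end{theorem}

The next theorem explains why some fragile laws survive. It applies to any number of variables.

\begin{theorem}[transfer]\label{thm:transfer}
Consider an implication about variables $X_1,\ldots,X_{n-1},Z$. Let each assumption have the form $I(X_S:X_T)=0$ or $I(X_S:X_T\cnd Z)=0$, and let the conclusion have the form
\[
\sum_S\lambda_S H(X_S)+\sum_S\mu_S H(X_S\cnd Z)\ge0,
\]
where $S,T\subset\{1,\ldots,n-1\}$ and the coefficients are real. If the implication holds for all finitely-valued random variables, then it holds for all points of $\FF_n$.
\end{theorem}

The last two results concern normal sequences. Muchnik's theorem~\cite{muchnik} says that for any strings $a,b$ there is a description of $a$ given $b$ that has minimal length and is simple given $a$, all with logarithmic precision. Its exact finite-state analogue fails.

\begin{theorem}\label{thm:muchnik}
Let $0<\eps<1/2$. Let the pair $(\alpha,\beta)$ have the limit block frequencies of independent copies of $(A,B)$, where $A$ is a fair bit and $B$ is $A$ flipped independently with probability~$\eps$. If $\Dim(\gamma\cnd\alpha)=0$ and $\beta$ is useless for $\gamma$, then $\Dim(\gamma)=0$. Moreover, no sequence $\gamma$ satisfies
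\[
\Dim(\gamma\cnd\alpha)=0,\qquad \Dim(\alpha\cnd\beta,\gamma)=0,\qquad \Dim(\gamma)\le\dim(\alpha\cnd\beta).
\]
\end{theorem}

Call a matroid \emph{normal} if its rank function is the profile of a regular tuple of bit sequences. In such a tuple every sequence, relative to every set of the others, either is normal or has strong dimension zero. Recall that a matroid is \emph{entropic} if a positive multiple of its rank function is the profile of random variables, and \emph{almost entropic} if its rank function belongs to~$\CH_n$.

\begin{theorem}\label{thm:matroids}
Every entropic matroid is normal, and every normal matroid is almost entropic. Both converses are false.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{From sequences to processes and back}\label{subsec:seq}

Suppose that all window frequencies of a tuple of sequences converge along some sequence of lengths. Their limits define a tuple of processes, which we call a \emph{limit process}. The limit processes form a non-empty compact set, and so do those obtained from lengths in a given infinite set~$\NN$. The following dictionary is standard (see~\cite{lnp} for the unconditional case).

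\begin{lemma}\label{lem:dict}
The dimension $\dim_\NN(\alpha_S\cnd\alpha_U)$ is the infimum of $h(X_S\cnd X_U)$ over the limit processes along $\NN$. The strong dimension $\Dim(\alpha_S\cnd\alpha_U)$ is the maximum of $h(X_S\cnd X_U)$ over all limit processes. Every tuple of processes is the only limit process of some tuple of sequences.
\end{lemma}

\begin{proof}
The quantity $f_k=H(X_S[k]\cnd X_U[k])/k$ depends continuously on the process. So the $\liminf$ and $\limsup$ of $H_{k,N}/k$ are the minimum and maximum of $f_k$ over the relevant limit processes. The sequence $kf_k$ is subadditive, hence $h(X_S\cnd X_U)=\lim_k f_k=\inf_k f_k$. This gives the first claim.

The functions $f_{2^j}$ decrease with $j$. Therefore the sets of limit processes where $f_{2^j}\ge\Dim(\alpha_S\cnd\alpha_U)$ are nested, compact and non-empty. A common point of these sets proves the second claim.

For the last claim, concatenate independent samples of $X[1],X[2],X[3],\ldots$ By the strong law of large numbers, almost surely all window frequencies converge to the corresponding probabilities.
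\end{proof}

Thus a tuple is regular if and only if all its limit processes have the same profile, and $\FF_n$ is the set of profiles of processes. This set contains $0$, is closed under sums (take independent processes) and is convex (take mixtures). So it is a convex cone. Processes with independent letters show that $\HH_n\subset\FF_n$, and the definition of entropy rate shows that $\FF_n\subset\CH_n$. For $n\le3$ every polymatroid belongs to $\HH_n$~\cite{zy,hrsv}, so the three cones coincide.

The lemma also shows that $\alpha_T$ is useless for $\alpha_S$ given $\alpha_U$ if and only if $i(X_S:X_T\cnd X_U)=0$ for every limit process. (For the ``only if'' part, choose $\NN$ along which the frequencies converge.) So the independence structure of a tuple is the intersection of the structures of its limit processes. Finitely many of them suffice, and the sum of their profiles has this intersection as its structure. Hence \emph{the independence structures of $n$-tuples of sequences are exactly those of the points of $\FF_n$}. In the same way, the structures of points of $\HH_n$ are exactly those of random variables. From now on we may work with processes.

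\begin{remark}
Large alphabets are only a convenience. Encoding every letter of every sequence by $l$ bits divides the profile by $l$. So the examples for Theorems~\ref{thm:cones} and~\ref{thm:structures} can be made binary.
\end{remark}

\subsection{From zero rates to exact independence}

The equality $i(X:Y\cnd Z)=0$ allows $o(k)$ bits of mutual information between blocks of length $k$. To apply a fragile law we need exactly zero. We achieve this by adding the remote past to the condition, which does not change the rates.

Let $W$ be a tuple of processes and $Z$ a subtuple, possibly empty. Let $\ZZ$ be the $\sigma$-algebra generated by all $Z(t)$, $t\in\mathbb{Z}$. For $m\ge0$ let $\PP_m$ be generated by $\ZZ$ and all $W(t)$ with $t\le -m$. Put
\[
\PP=\PP(Z)=\bigcap_m\PP_m.
\]
This is the relative Pinsker algebra. It is shift-invariant, and $\PP(\varnothing)\subset\PP(Z)$. The following lemma is a form of Berg's lemma~\cite{berg,gtw}.

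\begin{lemma}\label{lem:exact}
For all subtuples $X,Y$ of $W$\textup:

\textup{(a)} $H(X[k]\cnd\PP)=k\,h(X\cnd Z)+o(k)$\textup;

\textup{(b)} if $i(X:Y\cnd Z)=0$, then $I(X[k]:Y[k]\cnd\PP)=0$ for every $k$.
\end{lemma}

\begin{proof}
(a) First we check that
\begin{equation}\label{eq:sandwich}
k\,h(X\cnd Z)\le H(X[k]\cnd\ZZ)\le H(X[k]\cnd Z[k]).
\end{equation}
The second inequality is clear. For the first, fix $k,m$ and cut $X[Nk]$ into $N$ blocks. All but $O(1)$ of them are at distance at least $m$ from both ends, so
\[
H(X[Nk]\cnd Z[Nk])\le N\,H(X[k]\cnd Z(1-m)\ldots Z(k+m))+O(1).
\]
Divide by $N$, let $N\to\infty$, and then let $m\to\infty$ using martingale convergence. This proves~\eqref{eq:sandwich}. So $H(X[k]\cnd\ZZ)=k\,h(X\cnd Z)+o(k)$ for every subtuple, including $W$ itself.

By the chain rule and stationarity, $H(W[k]\cnd\ZZ)$ is the sum of the first $k$ terms of a sequence that decreases to $H(W(1)\cnd\PP_0)$. Hence $H(W(1)\cnd\PP_0)=h(W\cnd Z)$. The chain rule now gives $H(W[k]\cnd\PP_0)=k\,h(W\cnd Z)$. Since $X[k]$ is a function of $W[k]$,
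\[
0\le H(X[k]\cnd\ZZ)-H(X[k]\cnd\PP_0)\le H(W[k]\cnd\ZZ)-H(W[k]\cnd\PP_0)=o(k).
\]
It remains to note that $\ZZ\subset\PP\subset\PP_0$.

(b) Fix $k$ and $m$. Take $N$ intervals of length $k$ separated by gaps of length $m$, the first one being $\{1,\ldots,k\}$. Let $\xi_j$ and $\eta_j$ be the contents of the $j$th interval in $X$ and $Y$. When we shift this interval to the place of the first one, the earlier intervals move to positions $t\le-m$, and $\PP$ does not change. Therefore
\[
H(\xi_1\ldots\xi_N\cnd\PP)=\sum_j H(\xi_j\cnd\xi_1\ldots\xi_{j-1},\PP)\ge N\,H(\xi_1\cnd\PP_m),
\]
and the same holds for $\eta$. On the other hand, the joint entropy of all $\xi_j,\eta_j$ given $\PP$ is at most $N\,H(\xi_1,\eta_1\cnd\PP)$. So
\begin{multline*}
N\bigl(H(\xi_1\cnd\PP_m)+H(\eta_1\cnd\PP_m)-H(\xi_1,\eta_1\cnd\PP)\bigr)\\
\le I(\xi_1\ldots\xi_N:\eta_1\ldots\eta_N\cnd\PP)
\le I\bigl(X[N(k+m)]:Y[N(k+m)]\cnd\PP\bigr).
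\end{multline*}
The last quantity is $o(N)$ by (a) and our assumption. Hence the expression multiplied by $N$ is not positive. By reverse martingale convergence, it tends to $I(\xi_1:\eta_1\cnd\PP)$ as $m\to\infty$.
\end{proof}

\subsection{From random variables to processes}

Now we prove Theorem~\ref{thm:transfer}. One obstacle remains: the conditions in Lemma~\ref{lem:exact} are infinite objects, while the implication is known only for finitely-valued variables. We remove it by the convexity argument commonly used to bound the alphabets of auxiliary random variables.

Let the processes $W=(X_1,\ldots,X_{n-1},Z)$ satisfy the assumptions of the implication, in terms of rates. Put $\mathcal{F}=\PP(\varnothing)$ and $\mathcal{G}=\PP(Z)$, so $\mathcal{F}\subset\mathcal{G}$. Fix $k$. Let $\Delta$ be the simplex of all distributions on the possible values of $(X_1[k],\ldots,X_{n-1}[k])$. For $u\in\Delta$ let $H_u(S)$ be the entropy of its $S$-marginal, and put
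\[
\Lambda(u)=\sum_S\lambda_SH_u(S),\qquad M(u)=\sum_S\mu_SH_u(S).
\]
Let $\Delta_0$ consist of the distributions that make the $S$-part and the $T$-part independent for every assumption of the form $I(X_S:X_T)=0$. Define $\Delta_1$ in the same way from the assumptions $I(X_S:X_T\cnd Z)=0$. Let $Q$ be the convex hull of $\{(u,M(u)):u\in\Delta_1\}$. It is compact, being the convex hull of a compact set in a finite-dimensional space. We claim that
\begin{equation}\label{eq:hull}
(u,y)\in Q\ \text{ and }\ u\in\Delta_0\quad\Longrightarrow\quad\Lambda(u)+y\ge0.
\end{equation}
Indeed, $(u,y)$ is a finite convex combination $\sum_z w_z(u_z,M(u_z))$ with $u_z\in\Delta_1$. Choose $z$ with probability $w_z$, and then choose the other $n-1$ variables according to $u_z$. These finitely-valued variables satisfy all the assumptions, with $z$ in the role of $Z$. The conclusion for them is $\Lambda(u)+y\ge0$.

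Let $p$ and $q$ be the conditional distributions of $(X_1[k],\ldots,X_{n-1}[k])$ given $\mathcal{F}$ and given $\mathcal{G}$. They are random points of $\Delta$, and $p=\E[q\cnd\mathcal{F}]$. By Lemma~\ref{lem:exact}(b), almost surely $p\in\Delta_0$ and $q\in\Delta_1$. So $(q,M(q))\in Q$. Since $Q$ is compact and convex, the conditional expectation $(p,\E[M(q)\cnd\mathcal{F}])$ also lies in $Q$ almost surely. Applying \eqref{eq:hull} to it and taking expectations, we get
\[
\sum_S\lambda_SH(X_S[k]\cnd\mathcal{F})+\sum_S\mu_SH(X_S[k]\cnd\mathcal{G})\ge0.
\]
Divide by $k$ and let $k\to\infty$. By Lemma~\ref{lem:exact}(a), we obtain the required inequality for rates. Theorem~\ref{thm:transfer} is proved.

\subsection{Four sequences}\label{subsec:four}

For a profile of four objects consider the \emph{Ingleton expression}
\begin{equation}\label{eq:ingleton}
\begin{split}
\Box&=I(C:D\cnd A)+I(C:D\cnd B)+I(A:B)-I(C:D)\\
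&=I(A:C\cnd D)+I(C:D\cnd B)+I(A:B)-I(A:C).
\end{split}
\end{equation}
Both lines expand to
\begin{multline*}
H(AC)+H(AD)+H(BC)+H(BD)+H(CD)\\-H(AB)-H(C)-H(D)-H(ACD)-H(BCD).
\end{multline*}
Permutations of the variables give six such expressions. We use two known results.

\smallskip\noindent\textbf{Fact 1} (\cite{ms}; see also \cite[Section~6]{mc}). A polymatroid for which all six expressions are non-negative belongs to $\HH_4$. The polymatroids with $\Box\le0$ form a cone generated by integer polymatroids $v,l_1,\ldots,l_{14}$, where $\Box(v)<0$, $\Box(l_j)=0$ and $l_j\in\HH_4$.

\smallskip\noindent\textbf{Fact 2} (\cite{studeny,boege}). Consider the statements $I(x:y\cnd U)=0$, where $x,y$ are different variables outside the set $U$. (By the chain rule they determine the independence structure.) Up to the symmetries $A\leftrightarrow B$ and $C\leftrightarrow D$, there are exactly ten minimal sets of such statements that imply $\Box\ge0$ for all random variables. Five of them imply $\Box\ge0$ for all polymatroids. The other five are
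\begin{align*}
&\text{(i)}\quad I(A:B)=I(A:B\cnd C)=0, &&\text{(iv)}\quad I(A:C\cnd D)=I(A:D\cnd C)=0,\\
&\text{(ii)}\quad I(A:B\cnd C)=I(B:D\cnd C)=0, &&\text{(v)}\quad I(A:C\cnd D)=I(C:D\cnd A)=0.\\
&\text{(iii)}\quad I(A:C\cnd D)=I(B:C\cnd D)=0,
\end{align*}
Case (i) is the law of Zhang and Yeung~\cite{zy}.

\begin{lemma}\label{lem:ten}
Each of the ten sets implies $\Box\ge0$ on $\FF_4$. In particular, \eqref{L} holds on~$\FF_4$.
\end{lemma}

\begin{proof}
In the expansion of $\Box$ the coefficients of the terms containing $C$ add up to zero. So $\Box$ is a linear combination of entropies of subsets of $\{A,B,D\}$, with and without the condition $C$. Thus Theorem~\ref{thm:transfer} applies to (i) and (ii) with $Z=C$. In the same way it applies to (iii) with $Z=D$. The sets (iv) and (v) imply $\Box\ge0$ on all of $\CH_4$, as follows from inequalities of Mat\'u\v{s}; see \cite[Corollary~1]{kr}. The remaining five sets work for all polymatroids.

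The assumptions of \eqref{L} include (i). Under these assumptions the second line of~\eqref{eq:ingleton} equals $-I(A:C)$, so $I(A:C)=0$.
\end{proof}

Now let $g\in\FF_4$. We look for a point of $\HH_4$ with the same independence structure. If all six Ingleton expressions are non-negative, we take $g$ itself. Otherwise we may assume that $\Box(g)<0$. By Fact~1, $g=\lambda v+l$ with $\lambda>0$ and $l\in\HH_4$.

By Lemma~\ref{lem:ten}, the structure of $g$ contains none of the ten sets and none of their symmetric images. By Fact~2, some profile $e$ of random variables satisfies all the independence statements of $g$ and has $\Box(e)<0$. Again $e=\lambda'v+l'$ with $\lambda'>0$ and $l'\in\HH_4$.

The point $e+l\in\HH_4$ is the one we need. A mutual information that vanishes on $g$ vanishes on $e$ and on $l$. Conversely, one that vanishes on $e+l$ vanishes on $v$ and on $l$, and hence on $g$. So four sequences have the same independence structures as four random variables.

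\subsection{A law that fails in the closure}\label{subsec:closure}

Both our counterexamples start from one distribution. Let $A,B,C,D$ take values $\pm1$, with
\[
\Pr[a,b,c,d]=\frac{1+\tau(ad+bd+bc)+\tau^2cd+\tau^3ac+\tau^4ab}{16},\qquad\tau=\frac14.
\]
These numbers are positive and add up to $1$. Each variable is uniform, and the coefficient of $xy$ in the numerator is the correlation $\rho_{xy}$. If $\rho_{xz}=\rho_{xy}\rho_{yz}$ for three of the variables, then their joint distribution is $(1+\rho_{xy}xy)(1+\rho_{yz}yz)/8$, so $x$ and $z$ are independent given $y$. This happens three times:
\begin{equation}\label{eq:three}
I(C:D\cnd B)=I(A:C\cnd D)=I(A:B\cnd C)=0.
\end{equation}
The last of these equalities and the inequality $\tau^3>\tau^4$ give
\begin{equation}\label{eq:gap}
\kappa:=I(A:C\cnd B)=I(A:C)-I(A:B)>0.
\end{equation}

We use the Slepian--Wolf theorem~\cite{sw}, combined with Fano's inequality, in the following form. Let $r>H(X\cnd Y)$, and let $(X^m,Y^m)$ consist of $m$ independent copies of $(X,Y)$. Then there are functions $f$ with $\lceil rm\rceil$-bit values such that $H(X^m\cnd Y^m,f(X^m))=o(m)$.

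Following the method of~\cite{kr}, apply this to $(A,B)$ with $r=H(A\cnd B)+\eps$. Let $A'=f(A^m)$ and consider the tuple $(A',B^m,C^m,D^m)$. The equalities~\eqref{eq:three} remain true for it. Further, $H(A')\le\lceil rm\rceil$ and $H(A'\cnd B^m)=mH(A\cnd B)-o(m)$. Therefore
\begin{align*}
I(A':B^m)&\le\eps m+o(m),\\
I(A':C^m)&\ge H(A'\cnd B^m)-mH(A\cnd C)=\kappa m-o(m).
\end{align*}
Divide the profile by $m$. The resulting points of $\HH_4$ are bounded, so we may take a limit point as $m\to\infty$ and then as $\eps\to0$. It satisfies all the assumptions of \eqref{L} and has $I(A:C)\ge\kappa$.

By Lemma~\ref{lem:ten}, this point of $\CH_4$ is not in $\FF_4$, and no point of $\FF_4$ has its independence structure.

\subsection{A law that fails for sequences}

Let us first check \eqref{M} for random variables. It follows from the inequality $(\mathcal{I}3)$ of~\cite{kr}, but a direct argument is short. Suppose that the values $(b,c,d)$ and $(b,c',d)$ both have positive probability. Choose $a$ such that $(a,d)$ has positive probability. Since $I(A:C\cnd D)=0$, the pairs $(a,c)$ and $(a,c')$ have positive probability. Since $I(A:B\cnd C)=0$, so do the triples $(a,b,c)$ and $(a,b,c')$. As $C$ is a function of $(A,B)$, we get $c=c'$. All the quantities in \eqref{M} are linear and non-negative, so \eqref{M} holds on all of $\HH_4$.

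To break this law we need one stationary hash with no residual entropy. This is possible if we pay a little in the rate, as in the zero-error coding theorems~\cite{god,kieffer}. The idea is to correct the errors of one hash by a sparser hash on longer blocks, and to repeat this forever.

\begin{lemma}\label{lem:hash}
Let $(C,Y)$ be a pair of processes whose letters $(C(t),Y(t))$ are independent, and let $h(C\cnd Y)<r\le1$. Then there is a binary process $V$ such that
\[
h(V)\le r,\qquad h(V\cnd C)=0,\qquad h(C\cnd Y,V)=0.
\]
It is obtained by a shift-invariant rule from $C$ and an independent random phase.
\end{lemma}

\begin{proof}
First we reserve room for infinitely many hashes. Choose positive integers $s,l$ with $h(C\cnd Y)<l/2^s$ and $(l+1)/2^s\le r$. Let $R_1$ be the set of integers with residues $1,\ldots,l$ modulo $2^s$. For $j\ge2$ let $R_j$ be the set of integers congruent to $2^{s+j-2}$ modulo $2^{s+j-1}$. These sets are disjoint, and $R_j$ has period $2^{s+j-1}$. Their densities are $r_1=l/2^s$ and $r_j=2^{-(s+j-1)}$ for $j\ge2$.

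Next we choose block lengths $n_0=1,n_1,n_2,\ldots$ and hash functions $f_1,f_2,\ldots$ For $j\ge1$ the length $n_j$ is a power of two divisible by $n_{j-1}$ and by $2^{s+j-1}$, and $f_j$ maps $C$-blocks of length $n_j$ to strings of $r_jn_j$ bits. Let $\Phi_j$ be the list of values of $f_1,\ldots,f_j$ on all aligned subblocks of $C[n_j]$ of the corresponding lengths. We maintain the inequality
\begin{equation}\label{eq:residual}
H(C[n_j]\cnd Y[n_j],\Phi_j)<r_{j+1}n_j.
\end{equation}
For $j=0$ it holds by the choice of $r_1$. Assume that it holds for $j-1$. Consecutive blocks of length $n_{j-1}$, together with their lists of hashes, are independent and identically distributed. Apply the Slepian--Wolf theorem to $m$ of them, at the rate of $r_jn_{j-1}$ bits per block. We get a function $f_j$ that leaves conditional entropy $o(m)$. So \eqref{eq:residual} holds with $n_j=mn_{j-1}$ if $m$ is a large power of two.

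Now we make the construction stationary. Let $\omega$ be a uniformly random $2$-adic integer, independent of everything else. In other words, choose consistent uniform residues modulo all powers of two. Give position $t$ the label $t+\omega$. Blocks of level $j$ start at the positions whose labels are divisible by $n_j$. Each such block has $r_jn_j$ positions whose labels satisfy the congruence defining $R_j$. Write there, from left to right, the value of $f_j$ on the contents of this block in $C$. Do this for all $j$, and fill the remaining positions with zeros. This defines $V$. Shifting $C$ and adding $1$ to $\omega$ shifts $V$, so the processes are jointly stationary.

The process $\theta_j(t)=(t+\omega)\bmod n_j$ has entropy rate zero, so adding it to a condition does not change any rate. This gives the three claims.
\begin{itemize}
\item Given $\theta_1$, we know a set of positions of density $(l+1)/2^s$ outside which $V$ is zero. So $h(V)\le r$.
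\item Given $C$ and $\theta_j$, we can compute $V$ block by block, except at the positions whose labels are divisible by $2^{s+j-1}$. So $h(V\cnd C)\le2^{-(s+j-1)}$ for every $j\ge1$.
\item Given $V$ and $\theta_j$, we can read the list $\Phi_j$ in each block of level $j$. By \eqref{eq:residual}, $h(C\cnd Y,V)\le r_{j+1}$ for every $j$.\qedhere
\end{itemize}
\end{proof}

Let $A,B,C,D$ now be the processes made of independent copies of the distribution from Section~\ref{subsec:closure}. By \eqref{eq:gap} we can choose $r$ with
\[
h(C\cnd A,B)<r<h(C\cnd B)\le 1.
\]
Apply Lemma~\ref{lem:hash} with $Y=(A,B)$ and put $B'=(B,V)$. Using \eqref{eq:three}, we get
\begin{gather*}
i(A:B'\cnd C)\le i(A:B\cnd C)+h(V\cnd C)=0,\\
i(A:C\cnd D)=0,\qquad h(C\cnd A,B')=0,\\
h(C\cnd B',D)\ge h(C\cnd B,D)-h(V)\ge h(C\cnd B)-r>0.
\end{gather*}
So $(A,B',C,D)$ violates \eqref{M}, and its profile is in $\FF_4\setminus\HH_4$. For $n>4$ we add constant components to both examples. Theorem~\ref{thm:cones} is proved.

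\begin{remark}
Both separations remain true for ergodic processes. The process just constructed is ergodic, being a factor of the product of a Bernoulli shift and an odometer. Also, ergodic profiles are dense in $\CH_n$: put independent copies of a tuple of random variables at every $k$th position, with a random phase. So for $n\ge4$ they do not form a closed set either.
\end{remark}

\subsection{Five sequences}

The law \eqref{M} involves functional dependence, which independence structures do not record. A fifth variable $C'$ lets us avoid it. We claim that for random variables the assumptions
\begin{gather*}
I(A:B\cnd C)=I(A:C\cnd D)=I(C:C'\cnd AB)=0,\\
I(ABD:C\cnd C')=I(ABD:C'\cnd C)=0
\end{gather*}
imply $I(A:C\cnd BD)=0$.

We use the standard double Markov argument. Let $K$ be the conditional distribution of $(A,B,D)$ given $(C,C')$, viewed as a finitely-valued random variable. By the second line of assumptions, $K$ is a function of $C$ and also a function of $C'$. Hence
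\[
H(K\cnd AB)\le I(C:C'\cnd AB)=0,\qquad I(A:K\cnd D)\le I(A:C\cnd D)=0.
\]
The conditional distribution of $(A,B,D)$ given $K$ is the same as given $C$. So $I(A:B\cnd K)=0$ and $I(ABD:C\cnd K)=0$. Now \eqref{M}, applied to $(A,B,K,D)$, shows that $K$ is a function of $(B,D)$. Therefore
\[
I(A:C\cnd BD)=I(A:C\cnd BDK)\le I(ABD:C\cnd K)=0,
\]
as claimed.

On the other hand, the processes $(A,B',C,D)$ of the previous section, together with $C'=C$, satisfy all five assumptions. For them $i(A:C\cnd B',D)=h(C\cnd B',D)>0$. So for $n\ge5$ some independence structure of sequences is not a structure of random variables. Together with Sections~\ref{subsec:seq}, \ref{subsec:four} and~\ref{subsec:closure}, this proves Theorem~\ref{thm:structures}.

\subsection{Conditional codes}

Theorem~\ref{thm:muchnik} shows, in particular, that the extra rate in Lemma~\ref{lem:hash} cannot be avoided. To prove it, let $(A,B,V)$ be any limit process of $(\alpha,\beta,\gamma)$. By Lemma~\ref{lem:dict}, for the first claim it is enough to show that
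\begin{equation}\label{eq:nohash}
h(V\cnd A)=0\ \text{ and }\ i(V:B)=0\quad\Longrightarrow\quad h(V)=0.
\end{equation}

Write the bits as $\pm1$, and let $R(t)=A(t)B(t)$ be the noise. It is independent of $A$, so $i(R:A,V)\le h(V\cnd A)=0$. Apply Lemma~\ref{lem:exact} to $W=(A,B,R,V)$ with empty $Z$. Given $\PP$, the block $R[k]$ is independent of $(A[k],V[k])$, and $B[k]$ is independent of $V[k]$. Moreover, $R[k]$ is independent of $\PP$, because
\[
H(R[k]\cnd\PP)\ge\lim_m\frac{H(R[mk]\cnd\PP)}{m}=k\,h(R)=H(R[k]).
\]
So for every $J\subset\{1,\ldots,k\}$
\[
\E\Bigl[\,\prod_{t\in J}B(t)\Bigm| V[k],\PP\Bigr]=(1-2\eps)^{|J|}\;\E\Bigl[\,\prod_{t\in J}A(t)\Bigm| V[k],\PP\Bigr].
\]
The left side is $\PP$-measurable. Since $1-2\eps\ne0$, so is the expectation on the right. These expectations determine the conditional distribution of $A[k]$, so $A[k]$ and $V[k]$ are independent given $\PP$. By Lemma~\ref{lem:exact}(a), $i(A:V)=0$. Hence $h(V)=h(V\cnd A)=0$, which proves~\eqref{eq:nohash}.

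If $\gamma$ satisfied the three conditions of the second claim, we would have $h(V\cnd A)=0$ and
\[
0<h(A\cnd B)\le h(V\cnd B)\le h(V)\le h(A\cnd B).
\]
Then $i(V:B)=0$ and $h(V)>0$, contrary to~\eqref{eq:nohash}.

\subsection{Normal matroids}

Finally we prove Theorem~\ref{thm:matroids}. Normal matroids are almost entropic because $\FF_n\subset\CH_n$.

Let $\rho$ be the rank function of an entropic matroid. Then $c\rho$ is the profile of some random variables, and by taking several copies we may assume that $c\ge1$. Form a tuple of processes from independent copies of these variables. Take an independent ergodic binary process of entropy rate zero in which ones have frequency $1/c$ (code an irrational rotation by an interval). Wherever it is zero, replace all the letters by blanks. The new tuple is ergodic and has profile $\rho$, so each component has rate $0$ or $1$.

By Sinai's theorem~\cite{sinai}, an ergodic process of rate $1$ has a factor that consists of independent fair bits. The process and this factor have zero rate given each other. Replace each component of rate $1$ by such a factor, and each component of rate $0$ by a constant. The profile does not change and the processes are now binary. By Lemma~\ref{lem:dict}, the matroid is normal.

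Direct sums of normal matroids are normal (take independent processes). The Fano and non-Fano matroids are linear over $\mathbb{F}_2$ and $\mathbb{F}_3$ respectively, hence entropic, so their direct sum is normal. It is not entropic: the multiplier $c$ must be the logarithm of a power of two for the first matroid, and of an odd integer for the second~\cite{partitions}.

It remains to find an almost entropic matroid that is not normal. Let $g\in\CH_4$ be the point constructed in Section~\ref{subsec:closure}. It satisfies (i) and has $\Box(g)<0$. By Fact~1, $g=\lambda v+\sum_j\mu_jl_j$ with $\lambda>0$ and $\mu_j\ge0$. Consider the integer point
\[
g'=v+\sum_j\lceil\mu_j/\lambda\rceil\,l_j.
\]
It is the sum of $g/\lambda$ and a point of $\HH_4$, so $g'\in\CH_4$. It involves the same generators as $g$, so it satisfies (i) and has $\Box(g')<0$. By Lemma~\ref{lem:ten}, $g'\notin\FF_4$.

Mat\'u\v{s}~\cite{two} proved that every integer almost entropic point comes from an almost entropic matroid by grouping its elements. That is, $g'(S)$ is the rank of $\bigcup_{j\in S}E_j$ for some disjoint sets $E_1,\ldots,E_4$ in such a matroid. If this matroid were normal, grouping the sequences would give $g'\in\FF_4$. This finishes the proof.

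\section*{Final remarks}

\textbf{Questions}. We have separated the three theories but have not described $\FF_n$. Here are some more limited questions.

\begin{itemize}
\item Which combinations of independence \emph{and functional dependence} are possible for four sequences? By \eqref{M}, the answer differs from the one for random variables.

\item Theorem~\ref{thm:transfer} allows one conditioning variable, and \eqref{M} shows that some restriction is needed. For which families of conditions does transfer hold?

\item For a general memoryless pair $(A,B)$, what is the supremum of $h(V)$ over the processes $V$ with $h(V\cnd A)=0$ and $i(V:B)=0$? In Theorem~\ref{thm:muchnik} it is $0$, although an arbitrarily small error would allow $h(A\cnd B)$.
\end{itemize}

\end{document}
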